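# Online Regression with Linear Measurements: Which Norms Admit Dimension-Free Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear regression when the learner sees only $k$ linear measurements of each feature vector. We determine the norms on the features for which the regret can be made independent of the dimension. For an infinite-dimensional Banach space $X$, sublinear regret is achievable uniformly over its finite-dimensional subspaces if and only if $X$ is isomorphic to a subspace of $L_p$ for some $1<p\le2$. In that case one measurement per round suffices. Otherwise the regret in $T$ rounds is at least $T/7$ for every $k$. We also find the rate in every learnable space. If $p$ is the supremal type of $X$ and $k\ge C\log^2T$, the minimax regret equals
$$T^{1/p}+\sqrt T\,\big(\sqrt T/k\big)^{p/(5p-4)}$$
up to a factor $T^{o(1)}$. Thus polylogarithmically many measurements attain the full-information exponent exactly when $p\le4/3$.

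## 1 Introduction

**Motivation** A tomographic or magnetic resonance scanner returns linear measurements of an image. With such devices in mind, Ito et al. [14] introduced an online regression problem in which the learner chooses $k$ linear measurements of each example and predicts from their values. For features in the Euclidean ball of $\mathbb R^d$ and $k\ge2$, they proved a regret bound of $O(\sqrt{dT/k})$. They also showed that regret must in general grow with the size of the observation family, so that any better guarantee has to come from structure.

In imaging, $d$ is the resolution, and it can far exceed the total number $kT$ of measurements. We would therefore like bounds that do not involve $d$. With full information, the norm on the features decides whether such bounds exist, and for online convex optimization the relevant property is martingale type [25]. We ask which property takes its place under linear measurements.

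**Contributions** We answer this question for all norms, and we determine the resulting rates. The formal statement is Theorem 8.

First, we prove a dichotomy. If the feature space embeds in $L_p$ for some $1<p\le2$, a single measurement per round gives dimension-free regret $T^{(p+1)/(2p)+o(1)}$. In every other infinite-dimensional space the dimension-free regret is linear, however many measurements are allowed. The lower bound holds for exact real-valued measurements chosen adaptively between rounds. It is also quantitative: in finite dimension, the total number of measurements must be polynomial in an embedding distortion.

Second, we determine the minimax regret of every learnable space, up to $T^{o(1)}$, for all $k\ge C\log^2T$. The table gives some cases, with factors $T^{o(1)}$ omitted.

| Feature norm | Full information | $k=\mathrm{polylog}(T)$ |
|---|---|---|
| $\ell_p$, $1<p\le4/3$ | $T^{1/p}$ | $T^{1/p}$ |
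| $\ell_p$, $4/3\le p\le2$ | $T^{1/p}$ | $T^{(3p-2)/(5p-4)}$ |
| $\ell_p$, $2<p<\infty$ | $T^{1/2}$ | $T$ |
| Schatten-$p$, $1<p<\infty$, $p\ne2$ | $T^{1/\min\{p,2\}}$ | $T$ |

For $k<C\log^2T$ our results decide learnability, but they do not determine the optimal exponent.

**Related work** Regression from a few coordinates has been studied in attribute-efficient learning [7, 12] and in online sparse linear regression [6, 10]. Bandit convex optimization [9, 24] also gives algorithms for our problem. Like the bound of [14], the guarantees in these works depend polynomially on the dimension.

The closest structural result is due to Andoni, Krauthgamer and Razenshteyn [2]. They show that a norm admits constant-size distance sketches exactly when it embeds in $\ell_r$ for $r<1$. Their theorem counts bits, whereas our learner receives exact real numbers. The answers also differ: $\ell_1$ is sketchable, but it is not learnable here. Andoni, Błasiok and Filtser [1] study the communication needed to approximate inner products in general norms, without a restriction to linear measurements.

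Our algorithms build on random projections for learning [3, 18], stable sketches [13], random features with bounded weights [22], and one-point gradient estimates [9]. Algorithm 2 adapts the recursive sketch of Braverman and Ostrovsky [5]. Its new feature is that the first levels of the recursion stay fixed while the others are redrawn each round. The noise in our first lower bound is modeled on the series of LePage, Woodroofe and Zinn [15]. The embedding facts that we use go back to [17, 19, 23].

## 2 Problem setting

Let $E$ be a finite-dimensional real normed space, known to the learner, with dual $E^*$. A sequence $(x_t,y_t)_{t=1}^T$ with $\|x_t\|\le1$ and $|y_t|\le1$ is fixed in advance. In round $t$, a randomized learner

1. chooses a linear map $f_t:E\to\mathbb R^k$,
2. receives $f_t(x_t)$,
3. outputs $\hat y_t$, and
4. receives $y_t$.

**Regret.** We define
$$R_T=\sum_{t=1}^T(\hat y_t-y_t)^2-\min_{w\in E^*,\ \|w\|\le1}\sum_{t=1}^T(w(x_t)-y_t)^2 .$$
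Let $\mathcal R_T(E,k)$ be the infimum over learners of the supremum over sequences of $\mathbb E[R_T]$. For a Banach space $X$, the *dimension-free minimax regret* is
$$\mathcal R_T(X,k)=\sup\{\mathcal R_T(E,k):E\subseteq X,\ \dim E<\infty\}.$$
Predicting zero shows that $\mathcal R_T(X,k)\le T$. We assume $T\ge4$ throughout.

**Distortion and type.** For $0<r\le2$, let $c_r(E)$ be the infimum of the numbers $D$ for which some $a_1,\dots,a_n\in E^*$ satisfy
$$\|x\|\le\Big(\sum_i|a_i(x)|^r\Big)^{1/r}\le D\|x\|\qquad(x\in E).\tag{1}$$
Let $c_r(X)$ be the supremum of $c_r(E)$ over finite-dimensional $E\subseteq X$.

The space $X$ has *type $p$* if, for some constant $C_X$, all finite families in $X$ satisfy $\mathbb E\|\sum_i\epsilon_ix_i\|^p\le C_X\sum_i\|x_i\|^p$. Here the $\epsilon_i$ are independent uniform signs. Let $p(X)\in[1,2]$ be the supremum of such $p$. The space $L_p(\mu)$ has type $p$ for $1\le p\le2$. We use two classical facts.

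* **(F1)** For $1\le p\le2$, we have $c_p(X)<\infty$ if and only if $X$ is isomorphic to a subspace of some $L_p(\mu)$ [17].
* **(F2)** If $X$ is infinite-dimensional, then for every $n$ it has a subspace that is $2$-isomorphic to $\ell_{p(X)}^n$ [20].

For $1<p\le2$, we write
$$q=\frac p{p-1},\qquad \beta=\frac q{q+4}=\frac p{5p-4},\qquad \Phi_p(T,k)=T^{1/p}+\sqrt T\Big(\frac{\sqrt T}k\Big)^{\beta}.$$
The letter $C$ denotes an absolute constant that may change between occurrences.

**Example 1.** The case $E=\ell_2^d$ is the linear projection problem of [14, Sec. 4], with comparator radius one.

**Example 2.** For $p>2$, we have $c_r(\ell_p^d)=\Omega_r(d^{1/2-1/p})$. This is the standard consequence of the fact that $\ell_r$ has cotype $2$.

**Example 3.** For $n\times n$ matrices with the Schatten-$p$ norm, $c_r(S_p^n)=\Omega_r(n^{|1/p-1/2|})$ (cf. [21]). To see this, compare a matrix of independent signs with the outer product of two independent sign vectors. Their norms are of order $n^{1/2+1/p}$ and $n$. By Khintchine's inequality for polynomials of degree at most two, every functional has comparable $r$-th moments on the two matrices. Taking $r$-th moments in (1) gives the claim.

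## 3 Algorithm for a single measurement

Secs. 3.1 and 3.2 introduce the tools shared by both algorithms. Secs. 3.3 and 3.4 describe and analyze the algorithm for $k=1$. Sec. 3.5 gives a lower bound for arbitrary norms.

### 3.1 Norming functionals

Let $1<p\le2$ and $K\ge1$. We call a random $\xi\in E^*$ *$(p,K)$-norming* if
$$\|x\|\le\mathbb E|\xi(x)|\quad\text{and}\quad(\mathbb E|\xi(x)|^p)^{1/p}\le K\|x\|\qquad(x\in E).$$
Such functionals are constructed in Sec. 5. Given samples of $\xi$, both of our algorithms run in polynomial time.

**Lemma 1.** *Let $\xi_1,\dots,\xi_m$ be independent copies of a $(p,K)$-norming functional, and let $\|w\|\le1$. There is a measurable $\varphi:E^*\to[-1,1]$ such that, for every $\|x\|\le1$, the variable $Z=\frac1m\sum_j\varphi(\xi_j)\xi_j(x)$ satisfies*
$$\mathbb EZ=w(x),\qquad \mathbb E|Z-w(x)|^p\le8K^2m^{1-p}.$$

*Proof.* The map $\xi(x)\mapsto w(x)$ is a functional of norm at most one on a subspace of $L_1$ of the law of $\xi$. By the Hahn–Banach theorem, it is represented by some $\varphi$ with $|\varphi|\le1$. For independent centered variables, $\mathbb E|\sum_jW_j|^p\le2\sum_j\mathbb E|W_j|^p$ [4]. Applying this to the centered summands of $Z$ gives the moment bound. □

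In the analyses, $w$ is the best comparator for the fixed sequence, and $\phi=(\varphi(\xi_j))_j$. We write $z_t=(\xi_j(x_t))_j$. Every linear measurement of $z_t$ is a linear measurement of $x_t$.

### 3.2 Gradient descent with a surrogate loss

The entries of $z_t$ may have infinite variance, so we use a Lipschitz surrogate for the loss. Let $\operatorname{clip}$ denote projection onto $[-1,1]$, applied coordinatewise to vectors. Let $\psi_t(o)$ equal $(o-y_t)^2$ on $[-1,1]$, continued by its tangent lines. Then $\psi_t$ is convex, $|\psi_t'|\le4$, and $(\operatorname{clip}(o)-y_t)^2\le\psi_t(o)$.

Put $\rho(e)=\min\{e^2,|e|\}$. Since $\psi_t'(o)=2(\operatorname{clip}(o)-y_t)$, we have $\psi_t(o+e)\le\psi_t(o)+\psi_t'(o)e+4\rho(e)$. Hence
$$\mathbb E\psi_t(Z)\le(w(x_t)-y_t)^2+4\,\mathbb E\rho(Z-w(x_t))\quad\text{whenever }\mathbb EZ=w(x_t).\tag{2}$$
We have $\rho(e)\le|e|^p$. Moreover, $\tau\mapsto\rho(\sqrt\tau)$ is concave and increasing and vanishes at zero, so
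$$\rho\Big(\sum_{i=1}^ne_i\Big)\le n\sum_{i=1}^n\rho(e_i),\qquad\mathbb E\rho(Z)\le\rho\big(\sqrt{\mathbb EZ^2}\big).\tag{3}$$

**Lemma 2.** *Let $u_1=0$ and $u_{t+1}=\operatorname{clip}(u_t-\eta g_t)$, where $g_t\in\mathbb R$ and $\eta>0$. For every $u\in[-1,1]$,*
$$\sum_tg_t(u_t-u)\le\frac1{2\eta}+\sum_t\min\{\eta g_t^2,\,2|g_t|\}.$$

*Proof.* Optimality of the projection gives $2\eta g_t(u_{t+1}-u)\le(u_t-u)^2-(u_{t+1}-u)^2$. Sum over $t$ and use $|u_t-u_{t+1}|\le\min\{\eta|g_t|,2\}$. □

### 3.3 Algorithm

Let $\bar\psi_t(o)$ be the value of $\psi_t$ at the projection of $o$ onto $[-2K,2K]$. Then $0\le\bar\psi_t\le8K$.

**Algorithm 1** (one measurement per round)

1. Set $m=\lceil T^{1/(2p)}\rceil$, $\eta=1/(K\sqrt T)$ and $u_1=0\in\mathbb R^m$. Draw $\xi_1,\dots,\xi_m$.
2. For $t=1,\dots,T$:
   * Draw $\gamma_t\sim N(0,I_m)$ and measure $o_t=\langle u_t+\gamma_t,z_t\rangle/m$.
   * Output $\hat y_t=\operatorname{clip}(o_t)$ and receive $y_t$.
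   * Set $\hat g_t=\bar\psi_t(o_t)\gamma_t$ and $u_{t+1}=\operatorname{clip}(u_t-\eta\hat g_t)$.

### 3.4 Regret bound of Algorithm 1

**Theorem 3.** *If $E$ has a $(p,K)$-norming functional, Algorithm 1 achieves $\mathbb E[R_T]\le CK^2T^{(p+1)/(2p)}$.*

*Proof.* Let $v_t=z_t/m$ and
$$\Delta_t=\big|\,\|v_t\|_1-\mathbb E\|v_t\|_1\big|+|\langle\gamma_t,v_t\rangle|.$$
We have $\mathbb E|\langle\gamma_t,v_t\rangle|^p\le\mathbb E\|v_t\|_2^p\le\mathbb E\|v_t\|_p^p\le K^2m^{1-p}$. Bounding the first term of $\Delta_t$ as in Lemma 1 gives $\mathbb E\Delta_t^p\le CK^2m^{1-p}$.

Put $Z_t=\langle\phi+\gamma_t,v_t\rangle$. Lemma 1, (2) and (3) give
$$\mathbb E\psi_t(Z_t)\le(w(x_t)-y_t)^2+CK^2m^{1-p}.$$
By convexity, $\psi_t(o_t)-\psi_t(Z_t)\le\psi_t'(o_t)\langle v_t,u_t-\phi\rangle$.

Both $|o_t|$ and $\|v_t\|_1$ are at most $K+\Delta_t$. Hence $\psi_t'(o_t)$ can differ from $\bar\psi_t'(o_t)$ only if $\Delta_t\ge K$, and in that case $|\langle v_t,u_t-\phi\rangle|\le4\Delta_t\le4\Delta_t^p$. Gaussian integration by parts in $\gamma_t$ gives
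$$\mathbb E\big[\bar\psi_t'(o_t)\langle v_t,u_t-\phi\rangle\big]=\mathbb E\langle\hat g_t,u_t-\phi\rangle.$$
Therefore
$$\mathbb E[R_T]\le\mathbb E\sum_t\langle\hat g_t,u_t-\phi\rangle+CK^2Tm^{1-p}.$$
By Lemma 2, the first term is at most $m/(2\eta)+64\eta K^2mT\le65Km\sqrt T$. Substituting the value of $m$ completes the proof. □

### 3.5 Regret lower bound for general norms

The next theorem shows that every successful learner forces an embedding of the feature space.

**Theorem 4.** *Let $0<r<1$ and $A_r=1+\sum_{i\ge1}i^{-1/r}$. For every $E\neq\{0\}$ and all $k,T$,*
$$\mathcal R_T(E,k)\ge T\left(\frac1{A_r^2}-\frac{24\,kT}{c_r(E)^r}\right).$$

The proof is in Appendix A, and it uses only i.i.d. sequences. By Example 3, for each $r<1$ the regret in $S_p^n$ stays linear until $kT=\Omega_r(n^{r|1/p-1/2|})$. Example 2 gives the analogous statement for $\ell_p^d$ with $p>2$.

## 4 Algorithm for $k$ measurements

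With more measurements, the learner can locate the large entries of $z_t$. It can then use a long vector $z_t$ while confining the sampling noise of its gradient estimates to a short block of coordinates.

### 4.1 Sparse recovery

Let $\operatorname{tail}_s(z)$ be $z$ with its $s$ largest entries in absolute value set to zero. We use CountSketch in the following form [8, 11]. For $n\le T$, there is a random linear map on $\mathbb R^n$ with $O(s\log T)$ rows, together with a polynomial-time decoder. For each fixed $z$, the decoded vector $h$ satisfies
$$\|z-h\|_2\le C\|\operatorname{tail}_s(z)\|_2\quad\text{with probability at least }1-T^{-2}.\tag{4}$$
Each nonzero entry of $h$ is a median of signed partial sums of $z$. Thus $\|h\|_\infty\le\|z\|_1$ always holds.

### 4.2 Algorithm

Let $2\le s\le m\le M\le T$ be powers of two, and let $0<\eta\le1$. Put $n_l=M/2^l$, and define $J\le L$ by $n_J=m$ and $n_L=s$.

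A *random halving* of a set pairs its consecutive elements and keeps one uniformly chosen element of each pair, independently. We form a chain $[M]=S_0\supset S_1\supset\dots\supset S_L$ by random halvings. The sets $S_0,\dots,S_J$ are drawn once, and the others are redrawn in every round.

Fix a round and write $z=z_t\in\mathbb R^M$. Let $z|_S$ denote $z$ with the entries outside $S$ set to zero. For $l<L$, let $h_l$ be the approximation of $z|_{S_l}$ obtained from a fresh CountSketch on the coordinates in $S_l$. Define
$$Y_l=\frac{z|_{S_l}}{n_l}+\sum_{i<l}\left(\frac{h_i}{n_i}-\frac{h_i|_{S_{i+1}}}{n_{i+1}}\right)\qquad(0\le l\le L).\tag{5}$$

**Algorithm 2** ($k$ measurements per round)

1. Draw $\xi_1,\dots,\xi_M$ and $S_1,\dots,S_J$. Set $u_1=0\in\mathbb R^M$. Set $\eta_j=\eta$ for $j\in S_J$, and $\eta_j=1$ otherwise.
2. For $t=1,\dots,T$:
   * Draw $S_{J+1},\dots,S_L$ and the $L$ sketching maps.
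   * Measure the $L$ sketches, the $s$ entries of $z_t$ in $S_L$, and $\langle u_t,z_t|_{S_J}\rangle$.
   * Compute $o_t=\langle u_t,Y_J\rangle$ and $Y_L$ from (5).
   * Output $\hat y_t=\operatorname{clip}(o_t)$ and receive $y_t$.
   * Set $\hat g_t=\psi_t'(o_t)Y_L$ and $u_{t+1,j}=\operatorname{clip}(u_{tj}-\eta_j\hat g_{tj})$.

All measurements of a round are chosen simultaneously. Their number is at most $C_0s\log^2T$ for an absolute constant $C_0\ge1$.

### 4.3 Regret bound of Algorithm 2

**Theorem 5.** *Suppose that $E$ has a $(p,K)$-norming functional and $k\ge2C_0\log^2T$. With suitable parameters, Algorithm 2 uses at most $k$ measurements per round and achieves*
$$\mathbb E[R_T]\le CK^2\,\Phi_p(T,k)\log^5T.$$

We begin with the residuals $e_l=(z|_{S_l}-h_l)/n_l$. From (5),
$$Y_0=z/M,\qquad Y_{l+1}-Y_l=2e_l|_{S_{l+1}}-e_l.\tag{6}$$
Each increment is thus $e_l$ with its signs changed by the halving of $S_l$. The coins of this halving are independent of $e_l$ and $\phi$. For $0<\tau\le1$, put $\Psi_\tau(v)=\min\{\tau\|v\|_2^2,\|v\|_1\}$.

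**Lemma 6.** *For $l<L$,*
$$\mathbb E\Psi_\tau(e_l)\le CK^2\left(\frac{\tau\log T}s\Big(\frac s{n_l}\Big)^{2/q}+\frac1T\right).$$

*Proof.* Given $S_l$, the $n=n_l$ entries of $z$ in $S_l$ are i.i.d. Let $z_i^*$ be the $i$-th largest of their absolute values, and let $\lambda_i=K(en/i)^{1/p}$. Then
$$\Pr[z_i^*>b]\le\binom ni(K/b)^{pi}\le(\lambda_i/b)^{pi}.$$
For $i\ge3$, integration gives $\mathbb E(z_i^*)^2\le3\lambda_i^2$. Summing over $s<i\le n$ yields
$$\mathbb E\|\operatorname{tail}_s(z|_{S_l})\|_2^2\le CK^2n^{2/p}s^{1-2/p}\log T.$$
After multiplication by $C\tau/n^2$, this bounds the contribution of the event in (4).

Outside that event we use $\|e_l\|_1\le2\|z\|_1$. The failure probability given $z$ is at most $T^{-2}$, and $\mathbb E\|z\|_1\le KT$. So this case contributes at most $2K/T$. □

*Proof of Theorem 5.* Let $B=s^{-1}(s/m)^{2/q}$ if $m<M$, and let $B=0$ otherwise.

We first bound the loss of $\phi$ in a fixed round. Given $\phi$, $S_l$ and $e_l$, the variable $\langle\phi,Y_{l+1}-Y_l\rangle$ has mean zero and variance at most $2\|e_l\|_2^2$. Lemma 1 and (3) therefore give $\mathbb E\langle\phi,Y_J\rangle=w(x_t)$ and
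$$\mathbb E\rho\big(\langle\phi,Y_J\rangle-w(x_t)\big)\le(L+1)\Big(8K^2M^{1-p}+2\sum_{l<J}\mathbb E\Psi_1(e_l)\Big).$$
By (2) and Lemma 6,
$$\mathbb E\psi_t(\langle\phi,Y_J\rangle)\le(w(x_t)-y_t)^2+CK^2\log^3T\,\big(M^{1-p}+B+1/T\big).\tag{7}$$

Next, condition on all randomness drawn before round $t$ and on the current sketches of levels below $J$. This fixes $u_t$, $\phi$ and $Y_J$. The remaining halvings are fresh, so (6) shows that $Y_L$ has conditional mean $Y_J$. By convexity,
$$\mathbb E\big[\psi_t(o_t)-\psi_t(\langle\phi,Y_J\rangle)\big]\le\mathbb E\langle\hat g_t,u_t-\phi\rangle.\tag{8}$$

The function $\min\{\tau e^2,|e|\}=\rho(\tau e)/\tau$ also satisfies the first inequality in (3). For $l\ge J$, the vector $e_l$ is supported on $S_J$. Hence (6) gives
$$\sum_j\min\{\eta_j\hat g_{tj}^2,2|\hat g_{tj}|\}\le16(L+1)\Big(\|Y_0\|_p^p+\sum_{l<J}\Psi_1(e_l)+\sum_{J\le l<L}\Psi_\eta(e_l)\Big).$$
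Here $\mathbb E\|Y_0\|_p^p\le K^2M^{1-p}$. Combining (7), (8) and Lemmas 2 and 6, we obtain
$$\mathbb E[R_T]\le M+\frac m\eta+CK^2\log^3T\left(TM^{1-p}+TB+\frac{\eta T}s+1\right).\tag{9}$$

We now choose the parameters. Let $\lfloor\cdot\rfloor_2$ denote rounding down to a power of two, and set
$$s=\Big\lfloor\min\Big\{\sqrt T,\frac k{C_0\log^2T}\Big\}\Big\rfloor_2,\qquad N=\frac{\sqrt T}s,\qquad M=\lfloor T^{1/p}\rfloor_2,$$
$$m=\min\{M,\lfloor sN^{2\beta}\rfloor_2\},\qquad\eta=\min\{1,\sqrt{ms/T}\}.$$
Then $M+TM^{1-p}\le3T^{1/p}$, and $m/\eta+\eta T/s\le M+2\sqrt TN^\beta$. If $m<M$, then $TB\le2\sqrt TN^{1-4\beta/q}=2\sqrt TN^\beta$. Finally, $N^\beta\le C\big(1+(\sqrt T/k)^\beta\log^2T\big)$. Substitution in (9) proves the theorem. □

### 4.4 Regret lower bound for $\ell_p$

Both terms of $\Phi_p$ are necessary.

**Theorem 7.** *Let $1\le p\le2$, let $E$ be $2$-isomorphic to $\ell_p^n$, and let $k\ge1$.*

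*(i) If $n\ge T$, then $\mathcal R_T(E,k)\ge T^{1/p}/2$.*

*(ii) If $p>1$ and $n=\lceil T^q\rceil$, then $\mathcal R_T(E,k)=\Omega_p\big(\Phi_p(T,k)/\log^5T\big)$.*

The proof is in Appendix B.

## 5 Minimax regret for general $X$

We can now classify all feature spaces.

**Theorem 8.** *Let $X$ be an infinite-dimensional real Banach space, and let $p=p(X)$.*

*(a) Suppose that $X$ is isomorphic to a subspace of $L_r(\mu)$ for some $1<r\le2$. Then $p>1$, and for every $\delta>0$,*
$$\mathcal R_T(X,1)=O_{X,\delta}\big(T^{\frac{p+1}{2p}+\delta}\big).$$
*Moreover, uniformly over $k\ge2C_0\log^2T$,*
$$\Omega_p\big(\Phi_p(T,k)/\log^5T\big)\le\mathcal R_T(X,k)\le O_{X,\delta}\big(T^\delta\,\Phi_p(T,k)\big).$$
*The lower bound holds for every $k\ge1$.*

*(b) Otherwise, $\mathcal R_T(X,k)\ge T/7$ for all $k$ and $T$.*

The link between the upper and lower bounds is the following form of the theorems of Rosenthal and Maurey [19, 23]. For completeness, we prove it in Appendix C.

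**Lemma 9.** *Suppose that $c_r(X)<\infty$ for some $0<r\le2$, and let $1<p_0<p(X)$. Then $c_{p_1}(X)<\infty$ for some $p_1\in(p_0,2]$. Moreover, there is $K$ such that every finite-dimensional subspace of $X$ has a $(p_0,K)$-norming functional.*

*Proof of Theorem 8.* In case (a), $X$ has type $r$, and $c_r(X)<\infty$ by (F1). Lemma 9 lets us apply Theorems 3 and 5 with any $p_0\in(1,p)$. The exponents are continuous in $p_0$, and the second term of $\Phi_{p_0}$ is dominated by the first when $k\ge\sqrt T$. Taking $p_0$ close to $p$ gives the upper bounds. The lower bound follows from (F2) and Theorem 7(ii).

In case (b), either $p=1$ or $c_{1/2}(X)=\infty$, since otherwise Lemma 9 and (F1) would put $X$ in case (a). If $p=1$, then (F2) and Theorem 7(i) give regret at least $T/2$. If $c_{1/2}(X)=\infty$, then Theorem 4 gives regret at least $T/(1+\pi^2/6)^2>T/7$. □

Theorem 7(i) holds even with full information, so in case (a) the full-information exponent is $1/p$. For polylogarithmic $k\ge2C_0\log^2T$, the exponent is $\max\{1/p,(3p-2)/(5p-4)\}$. The two agree exactly when $p\le4/3$.

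# Appendix

In both lower bounds, the random input is independent of the learner. We may therefore condition on the learner's random seed and treat it as deterministic. We may also assume $|\hat y_t|\le1$, because clipping cannot increase the loss.

## A Proof of Theorem 4

We first restate large distortion in dual form, following [17].

**Lemma 10.** *Let $0<r\le2$ and $1<D<c_r(E)$. There are random unit vectors $U,V\in E$ such that*
$$\mathbb E|a(V)|^r\le D^{-r}\,\mathbb E|a(U)|^r\qquad(a\in E^*).\tag{10}$$

*Proof.* Let $S$ be the unit sphere of $E$. In the space of continuous functions on $S$, the convex cone of finite sums $\sum_i|a_i(\cdot)|^r$ is disjoint from the open convex set $\{g:1<g<D^r\}$. Separation gives a nonzero signed measure $\nu=\nu_+-\nu_-$ whose integral is nonnegative on the cone and nonpositive on the open set. Thus
$$\int|a|^rd\nu_-\le\int|a|^rd\nu_+\quad(a\in E^*),\qquad D^r\nu_+(S)\le\nu_-(S).$$
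The second inequality shows that $\nu_-\ne0$, and the first then shows that $\nu_+\ne0$. Let $U$ and $V$ have the normalized laws $\nu_+$ and $\nu_-$. □

Now let $r<1$, and take $D,U,V$ as in Lemma 10. Let $U_1,U_2,\dots$ be copies of $U$, and let $\zeta_1,\zeta_2,\dots$ have density $\cos^2(\pi\zeta/2)$ on $[-1,1]$. Let $y$ be a uniform sign. All these variables are independent. For $\|v\|\le1$, let $P_v$ be the law of $(x,y)$, where
$$x=\frac1{A_r}\Big(yv+\sum_{i\ge1}i^{-1/r}\zeta_iU_i\Big).$$
Then $\|x\|\le1$ always. Let $\Delta(f,v)$ be the total variation distance between the laws of $(f(x),y)$ under $P_v$ and $P_0$.

**Lemma 11.** *Every linear $f:E\to\mathbb R^k$ satisfies $\mathbb E\Delta(f,V)\le6kD^{-r}$.*

*Proof.* Let $F$ be the span of the support of $f(U)$. By (10), $f(V)\in F$ almost surely. We may assume $F\ne\{0\}$, and we work inside $F$. Put
$$b_i=f(U_i),\qquad G=\sum_{i\ge1}i^{-2/r}b_ib_i^\top,\qquad Q(b)=b^\top G^{-1}b.$$
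Let $G_{-i}$ be $G$ without its $i$-th term. Almost surely, $G$ and all the $G_{-i}$ are invertible.

*Step 1: absorbing the signal in the noise.* Fix $y$ and $(U_i)$, and let $f(v)\in F$. The numbers $d_i=i^{-1/r}b_i^\top G^{-1}f(v)$ satisfy
$$\sum_ii^{-1/r}d_ib_i=f(v),\qquad\|d\|_2^2=Q(f(v)).$$
So the signal affects $f(x)$ exactly as shifting $(\zeta_i)$ by $yd$ does.

The square root of the density of $\zeta_i$ has a derivative of squared $L_2$ norm $\pi^2/4$. The Hellinger affinity between $\zeta_i$ and $\zeta_i+yd_i$ is therefore at least $1-\pi^2d_i^2/8$. Affinities multiply over independent coordinates, so the two sequences have total variation distance at most $\frac\pi2\|d\|_2$. This distance is also at most one, and hence at most $2\|d\|_2^r$. Averaging over $(U_i)$ gives
$$\Delta(f,v)\le2\,\mathbb E\,Q(f(v))^{r/2}.$$

*Step 2: replacing $V$ by $U$.* For fixed $G$, the quantity $Q(b)^{r/2}$ is a constant multiple of $\mathbb E_g|\langle g,G^{-1/2}b\rangle|^r$, where $g$ is standard Gaussian. We apply (10) for each $G$ and $g$. With $b=f(U)$ independent of $(U_i)$, we obtain
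$$\mathbb E\Delta(f,V)\le2D^{-r}\,\mathbb E\,Q(b)^{r/2}.$$

*Step 3: using the rank of $f$.* Let $Q_i=b_i^\top G_{-i}^{-1}b_i$. By the Sherman–Morrison formula,
$$k\ge\operatorname{tr}(G^{-1}G)=\sum_i\frac{Q_i}{i^{2/r}+Q_i}.$$
The variable $Q_i$ has the same law as $b^\top G_{-i}^{-1}b$, which is at least $Q(b)$. Therefore
$$k\ge\mathbb E\sum_i\frac{Q(b)}{i^{2/r}+Q(b)}\ge\frac12\,\mathbb E\big\lfloor Q(b)^{r/2}\big\rfloor.$$
Thus $\mathbb EQ(b)^{r/2}\le2k+1\le3k$, and the lemma follows. □

*Proof of Theorem 4.* The claim is trivial if $c_r(E)=1$. Otherwise, draw $V$ once and then draw the examples i.i.d. from $P_V$.

Coupling the runs round by round shows that the transcripts under $P_v$ and $P_0$ are within total variation $\sum_t\mathbb E_0\Delta(f_t,v)$. Here $\mathbb E_0$ refers to the run under $P_0$, in which $f_t$ does not depend on $v$. By Lemma 11, the average of this bound over $V$ is at most $6kTD^{-r}$.

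Under $P_0$ the labels are independent of the features, so the learner's expected loss is at least $T$. Its cumulative loss lies in $[0,4T]$. Its expected loss under $P_V$ is therefore at least $T-24kT^2D^{-r}$.

For a unit vector $v$, choose $\|w_v\|=1$ with $w_v(v)=1$. Under $P_v$, we have $\mathbb E[yw_v(x)]=1/A_r$ and $|w_v(x)|\le1$. So the comparator $w_v/A_r$ has expected loss at most $T(1-A_r^{-2})$. Subtracting, and letting $D\uparrow c_r(E)$, proves the theorem. □

## B Proof of Theorem 7

Identify $E$ with $\mathbb R^n$ so that $\|x\|_p/2\le\|x\|\le\|x\|_p$. Every vector of $\ell_q$ norm at most $1/2$ is then an admissible comparator, where $q=\infty$ if $p=1$.

*Proof of (i).* Let $x_t$ be the $t$-th coordinate vector, and let the $y_t$ be independent uniform signs. The learner's expected loss is at least $T$. Put $\gamma=T^{-1/q}/2$. The comparator $\gamma(y_1,\dots,y_T,0,\dots,0)$ has loss $T(1-\gamma)^2\le T-T^{1/p}/2$. □

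For (ii), we hide a weak signal in heavy-tailed noise. Let $\sigma\in\mathbb R^n$ have independent entries with $\Pr[\sigma_j\ge\tau]=\tau^{-p}$ for $\tau\ge1$. Write $\odot$ for the entrywise product. The next lemma is of a kind familiar from subspace embeddings [27].

**Lemma 12.** *Let $W\subseteq\mathbb R^n$ be a subspace of dimension at most $k$. With probability at least $1-1/T$, every $a\in W$ satisfies*
$$\|a\|_p^2\le2\big(8k\log(kT)\big)^{2/p-1}\|\sigma\odot a\|_2^2.$$

*Proof.* Discard the coordinates that vanish on $W$. By Lewis's theorem [16], we can parametrize $W$ as $a_j=\langle b_j,v\rangle$, with $v\in\mathbb R^{\dim W}$, so that
$$\sum_j\|b_j\|_2^p\,\Pi_j=I,\qquad\Pi_j=b_jb_j^\top/\|b_j\|_2^2.$$
Taking traces gives $\sum_j\|b_j\|_2^p\le k$. Hölder's inequality then gives $\|a\|_p^2\le k^{2/p-1}\|v\|_2^2$.

Define $\tau$ by $\tau^{-p}=8\log(kT)$. Let $Z_j=\|b_j\|_2^p\Pi_j$ if $\|b_j\|_2\ge\tau$, and let $Z_j=\tau^p\mathbf 1[\sigma_j\|b_j\|_2\ge\tau]\Pi_j$ otherwise. Then
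$$\sigma_j^2b_jb_j^\top\succeq\tau^{2-p}Z_j,\qquad\sum_j\mathbb EZ_j=I.$$
The random $Z_j$ have norm at most $\tau^p$, and the deterministic ones can be split into pieces with this property. The matrix Chernoff bound [26] gives
$$\Pr\Big[\lambda_{\min}\Big(\sum_jZ_j\Big)\le\tfrac12\Big]\le k\,e^{-1/(8\tau^p)}=1/T.$$
Outside this event, $\|\sigma\odot a\|_2^2\ge\tau^{2-p}\|v\|_2^2/2$, and the lemma follows. □

*Proof of (ii).* By (i), we may assume $N:=\sqrt T/k\ge1$. Below, $C_p$ denotes constants that depend only on $p$. Put
$$\lambda=\log(4n),\qquad\Gamma=\sqrt{8\lambda},\qquad\Lambda=5\lambda\Gamma,$$
and let $\alpha\in(0,1]$ be chosen later.

*The sequence.* Draw $\theta\sim N(0,I_n)$ once. In each round, independently draw a uniform sign $y_t$, a copy $\sigma_t$ of $\sigma$, and $g_t\sim N(0,I_n)$. Set
$$\tilde x_t=\alpha y_t\theta+\sigma_t\odot g_t,\qquad\chi_t=\mathbf 1\big[\|\sigma_t\|_p^p\le4\lambda n\big],\qquad x_t=\frac{\chi_t\tilde x_t}{\Lambda n^{1/p}}.$$
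We have $\Pr[\max_j\sigma_j^p>4n]\le1/4$ and $\mathbb E[\sigma_j^p\mathbf 1[\sigma_j^p\le4n]]=\lambda$. By Markov's inequality, $\Pr[\chi_t=1]\ge1/2$.

With probability at least $1-1/T$, all entries of $\theta,g_1,\dots,g_T$ are at most $\Gamma$ in absolute value. In that case $\|x_t\|\le1$ for all $t$. Extend the learner arbitrarily to inadmissible sequences. Since $R_T\le4T$, such sequences contribute at most $4$ to the expected regret.

*Loss of the comparator.* Take $w=\operatorname{sign}(\theta)/(2n^{1/q})$. Using $\|\sigma_t\|_2\le\|\sigma_t\|_p$ and $n\ge T^q$, we get
$$\mathbb E[y_tw(x_t)]\ge\frac{\alpha\sqrt{2/\pi}}{4\Lambda},\qquad\mathbb E[w(x_t)^2]\le\frac{\alpha^2+(4\lambda n)^{2/p}n^{-2}}{4\Lambda^2}\le\frac{\alpha^2}{4\Lambda^2}+\frac1{T^2}.$$
Therefore
$$\mathbb E\sum_t(w(x_t)-y_t)^2\le T-\frac{T\alpha}{3\Lambda}+1.\tag{11}$$

*Information held by the learner.* After $f_t$ is chosen, we reveal $\sigma_t$ and $f_t(\tilde x_t)$. These determine $f_t(x_t)$, so this can only help the learner.

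Let $W_t$ be the row space of $f_t$. Let the columns of $H_t$ be a basis of $W_t$ that is orthonormal for the norm $\|\sigma_t\odot\cdot\|_2$. The measurement is equivalent to
$$o_t=H_t^\top\tilde x_t=\alpha y_tH_t^\top\theta+g_t',$$
where $g_t'$ is standard Gaussian given $\theta$, $y_t$, $\sigma_t$ and the past. Since $\sigma_{tj}\ge1$, we have $\operatorname{tr}(H_t^\top H_t)\le k$.

Given the first $t-1$ rounds, including their labels, $\theta$ is Gaussian with some mean $\mu_t$ and covariance
$$\Sigma_t=\Big(I+\alpha^2\sum_{i<t}H_iH_i^\top\Big)^{-1}.$$
Hence $\mathbb E\|\mu_t\|_2^2=\mathbb E\operatorname{tr}(I-\Sigma_t)\le\alpha^2kT$.

Every real $u$ satisfies $|u|^q\le\Gamma^{q-2}u^2+2^q(|u|-\Gamma/2)_+^q$. By Jensen's inequality,
$$\mathbb E(|\mu_{tj}|-\Gamma/2)_+^q\le\mathbb E(|\theta_j|-\Gamma/2)_+^q\le C_pe^{-\Gamma^2/8}\le C_p/n.$$
It follows that $\mathbb E\|\mu_t\|_q^q\le\Gamma^{q-2}\alpha^2kT+C_p$, and so
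$$\mathbb E\|\mu_t\|_q^2\le C_p\lambda\big(1+(\alpha^2kT)^{2/q}\big).\tag{12}$$

*Loss of the learner.* Let $b=\alpha H_t^\top\theta$. Given the past, $\sigma_t$, $\theta$ and $o_t$, the label has mean $\tanh\langle b,o_t\rangle$. Given $b$, the second moment of $\langle b,o_t\rangle$ is $\|b\|_2^2+\|b\|_2^4$. Thus
$$\mathbb E(\hat y_t-y_t)^2\ge1-\mathbb E\tanh^2\langle b,o_t\rangle\ge1-2\,\mathbb E\min\{1,\|b\|_2^2\}.$$

The subspace $W_t$ is chosen before $\sigma_t$ is drawn, so Lemma 12 applies to it. Note that $\log(kT)\le\lambda$ and $2/p-1=1-2/q$. On the event of the lemma, Hölder's inequality gives
$$\|H_t^\top\mu_t\|_2^2=\sup_{a\in W_t,\ \|\sigma_t\odot a\|_2\le1}\langle a,\mu_t\rangle^2\le16\lambda k^{1-2/q}\|\mu_t\|_q^2.$$
Given the past and $\sigma_t$, the mean of $\|b\|_2^2$ is at most $\alpha^2(\|H_t^\top\mu_t\|_2^2+k)$, because $\Sigma_t\preceq I$. With (12), this yields
$$\mathbb E\sum_t(\hat y_t-y_t)^2\ge T-C_p\lambda^2T\alpha^2k\big(1+(\alpha^2T)^{2/q}\big)-2.\tag{13}$$

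*Choice of $\alpha$.* Let $\alpha=\kappa N^\beta/\sqrt T$ with $0<\kappa\le1$. Since $\beta(1+4/q)=1$, we have $\alpha k\big(1+(\alpha^2T)^{2/q}\big)\le2\kappa$. Take $\kappa=1/(12C_p\lambda^2\Lambda)$, where $C_p\ge1$ is the constant in (13). Then (11) and (13) give
$$\mathcal R_T(E,k)\ge\frac{T\alpha}{6\Lambda}-7=\Omega_p\Big(\frac{\sqrt T\,N^\beta}{\log^5T}\Big)-7.$$
Part (i) absorbs the additive constant and supplies the term $T^{1/p}$. □

## C Proof of Lemma 9

If $r>p_0$, take $p_1=r$. Otherwise, choose $p_0<p_1<p_2<p(X)$. We show that $c_{p_1}(X)<\infty$.

Let $E\subseteq X$ be finite-dimensional and let $1<D<c_{p_1}(E)$. Take $U,V$ from Lemma 10 with exponent $p_1$. Put $Z=\sum_{i\ge1}i^{-1/p_1}\epsilon_iU_i$, with independent signs $\epsilon_i$ and independent copies $U_i$ of $U$. Since $X$ has type $p_2$, the series converges, and $\mathbb E\|Z\|^r\le C'$ for a constant $C'$ independent of $E$ and $D$.

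Suppose that $a\in E^*$ satisfies $\mathbb E|a(U)|^{p_1}=1$. Then $\sum_i\Pr[2|a(U_i)|^{p_1}\ge i]\ge1$. So with probability at least $1-1/e$, some term of the series $a(Z)$ has absolute value at least $2^{-1/p_1}$. The terms are independent and symmetric, so Lévy's inequality gives $\Pr[|a(Z)|\ge2^{-1/p_1}]\ge1/4$. By homogeneity, every $a\in E^*$ satisfies
$$(\mathbb E|a(U)|^{p_1})^{r/p_1}\le8\,\mathbb E|a(Z)|^r.$$

Now let $(a_i)$ satisfy (1) with exponent $r$ and distortion $2c_r(X)$. By Jensen's inequality and (10),
$$1\le\sum_i\mathbb E|a_i(V)|^r\le D^{-r}\sum_i(\mathbb E|a_i(U)|^{p_1})^{r/p_1}\le8D^{-r}(2c_r(X))^rC'.$$
This bounds $D$ independently of $E$. Hence $c_{p_1}(X)<\infty$.

Finally, for any finite-dimensional $E\subseteq X$, let $(a_i)$ satisfy (1) with exponent $p_1$ and distortion $2c_{p_1}(X)$. Let $\vartheta,\vartheta_1,\vartheta_2,\dots$ be i.i.d. symmetric $p_1$-stable variables with $\mathbb E|\vartheta|=1$, and put $\xi=\sum_i\vartheta_ia_i$. Then $\xi(x)$ has the law of $(\sum_i|a_i(x)|^{p_1})^{1/p_1}\vartheta$. Since $p_0<p_1$, the moment $\mathbb E|\vartheta|^{p_0}$ is finite. Thus $\xi$ is $(p_0,K)$-norming with $K=2c_{p_1}(X)(\mathbb E|\vartheta|^{p_0})^{1/p_0}$. □
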